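# GRPO under Noisy Rewards: From Unbiased Gradients to a Sharp Learning Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with verifiable rewards (RLVR) relies on verifiers that make mistakes. Analyses of the expected update conclude that random reward flips only rescale learning, and that debiasing undoes the rescaling. We show that this conclusion fails for the sampled algorithm, even when its gradients are exactly unbiased. For tabular softmax policies and GRPO-type advantage rules without a KL penalty, we find an explicit critical step size in terms of the base policy and determine the learning time on both sides of it. With $K$ equally likely responses and step size $\gamma/\log K$, debiased training matches noiseless training to first order when $\gamma<\gamma_c$. When $\gamma>\gamma_c$ it takes $\exp(K^{1-\gamma_c/\gamma+o(1)})$ steps. With shared parameters, noise also changes the outcome: on a four-parameter problem that noiseless training solves, accuracy converges to zero with high probability. Under the best step-size schedule, the worst-case learning time is $\Theta(1/p_0+\rho^+/p_0^2)$, where $p_0$ is the initial accuracy and $\rho^+$ is the false positive rate.

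## 1. Introduction

RLVR trains a language model on the verdicts of an automatic checker. In the standard model of checker error, a wrong response is accepted with probability $\rho^+$ and a correct one is rejected with probability $\rho^-$. El Mansouri et al. (2025) and Cai et al. (2025) show that such flips shrink the expected gradient by the factor $J=1-\rho^+-\rho^-$, and they give corrections that restore it. Rad et al. (2026) conclude from a mean-field analysis that noise with $J>0$ affects the "rate, not fate" of training. A recent survey likewise finds that random errors mostly slow learning (Gupta & Joshi, 2026).

The theory behind this view concerns the mean of an update. The underlying question concerns a whole run: **does training on corrected noisy rewards learn what training on clean rewards learns?**

On a hard prompt, almost every sampled group contains only wrong responses. A perfect verifier leaves the policy unchanged on those groups. A noisy verifier moves probability among the wrong responses. This movement has mean zero in parameter space, but the softmax reinforces it, and it can bury the correct response. We determine when this happens and what it costs.

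**Our contributions:**

- **A sharp phase transition** (Theorem 4.1). For tabular policies we give the critical step size, including its constant. Below it we find the learning time to first order. Above it we find the exact exponent of a doubly exponential slowdown.
- **The cost of dominant wrong answers** (Theorem 4.3). With $d$ likely wrong answers, any positive false positive rate raises the learning time from $O(1/p_0)$ to order $p_0^{-d}$.
- **Noise can change the fate** (Theorem 4.4). With shared parameters, unbiased training can lose the correct response permanently.
- **The limits of correction** (Section 5). We determine the worst-case price of noise under the best step-size schedule, and show that repeated verification removes it.

> **Note.** The results concern the discrete algorithm with a fixed finite group size. Complete proofs are in Appendix A.

## 2. Background

**GRPO and Dr.GRPO.** GRPO (Shao et al., 2024) samples a group of responses, subtracts the group's mean reward and divides by its standard deviation. Dr.GRPO (Liu et al., 2025) omits the division.

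**Noise-corrected updates.** Following Natarajan et al. (2013), El Mansouri et al. (2025) replace a verdict $\tilde r$ by $(\tilde r-\rho^+)/J$. For Dr.GRPO this gives exactly the clean expected update. For GRPO they also adjust the variance estimate.

**Relation to prior work.** El Mansouri et al. show that uncorrected noise lowers a KL-regularized fixed point. That loss comes from bias, whereas ours survives exact debiasing.

The closest stochastic analyses concern gradient bandits, whose update is not centered within a group. Mei et al. (2024) prove almost sure convergence for every constant step size, and leave the long plateaus seen at large steps unexplained. Baudry et al. (2025) give step-size conditions for logarithmic expected regret. In a diffusion approximation, Lattimore (2026) shows that inverse-logarithmic steps suffice, and that larger steps can favor the wrong one of two nearly tied arms. Conservation of the logit sum and the test function $e^{-\theta}$, both used below, appear in that literature. Our result concerns the typical learning time with many responses and a constant reward gap. We know of no earlier sharp threshold for this quantity.

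Li et al. (2021) prove exponential lower bounds for exact gradients in specially built MDPs. In our examples, exact gradients succeed. Premature commitment caused by sampling is studied by Chung et al. (2021), and collapse among correct responses by Lochab et al. (2026). The competition between selection and random drift is classical in genetics (Kimura, 1962).

## 3. Preliminaries and the Noiseless Case

Fix a prompt with finitely many responses, exactly one of which, $\star$, is correct. The letter $a$ always denotes a wrong response. The policy is
$$\pi_\theta(o)\propto\pi_{\rm ref}(o)\,e^{\langle\theta,\phi(o)\rangle},\qquad \theta_0=0 .$$
It is *tabular* if the features $\phi(o)$ are the standard basis vectors. Let $p_t=\pi_{\theta_t}(\star)$. For a fixed target $\bar p\in(0,1)$, the **learning time** is
$$T=\min\{t:\ p_t\ge\bar p\}.$$

Each step draws $G\ge2$ independent responses $o_1,\dots,o_G$ from the current policy. Their verdicts $\tilde r_i\in\{0,1\}$ are flipped independently at rates $\rho^\pm$, with $J>0$. The update is
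$$\theta_{t+1}=\theta_t+\eta\sum_{i=1}^G A_i(\tilde r_1,\dots,\tilde r_G)\,\nabla\log\pi_{\theta_t}(o_i).\tag{1}$$
The usual factor $1/G$ is absorbed into $\eta$. There is no KL penalty, and ratio clipping is inactive because each group is used for one step.

**Definition 3.1 (Advantage rule).** An advantage rule is a permutation-equivariant map $A:\{0,1\}^G\to\mathbb R^G$ such that $\sum_iA_i=0$ and
$$\mu(p):=\mathbb E[A_1\mid o_1=\star]>0\quad\text{at every accuracy }p\in[0,1).$$
We write $\mu=\mu(0)$ and $b=G\max|A_1|$.

Every map $A_i=c_k(\tilde r_i-k/G)$ with $k=\sum_j\tilde r_j$ and $c_k>0$ qualifies, since
$$\mu(p)=(1-p)J\,\mathbb E[A_1(1,\tilde r_2,\dots)-A_1(0,\tilde r_2,\dots)]>0 .$$
This covers GRPO, Dr.GRPO and both corrected versions.

Because the advantages sum to zero, the step in (1) equals $\eta\sum_iA_i\phi(o_i)$. Also $\mathbb EA_1=0$, so $\mathbb E[A_1\mid o_1=a]=-p\mu(p)/(1-p)$. Hence
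$$\mathbb E[\theta_{t+1}-\theta_t\mid\theta_t]=\eta G\,\frac{\mu(p_t)}{1-p_t}\,\nabla p_t .\tag{2}$$
For noiseless Dr.GRPO and for corrected Dr.GRPO alike, $\mu(p)=(1-1/G)(1-p)$.

Positive constants $c,C,\eta_0$ may depend on $G$, $\bar p$, the rule and the flip rates. We write "w.h.p." for "with probability tending to one".

**Proposition 3.2 (A sufficient step size).** Suppose $\|\phi(o)\|\le B$ for all $o$, and some unit vector $u$ satisfies $\langle u,\phi(\star)-\phi(a)\rangle\ge m>0$ for all $a$. Let $\delta\in(0,1)$. If
$$\eta\le\frac{c\,m^2}{B^4}\Big(1+\frac{\rho^+}{\delta p_0}\Big)^{-1},$$
then $T\le C/(\delta\eta m^2p_0)$ with probability at least $1-2\delta$.

Without false positives, a constant step size therefore learns in $O(1/p_0)$ steps. This is our benchmark.

## 4. Noisy GRPO

Assume throughout this section that $\rho^+>0$. Let $\xi$ have the law of $A_1$ in a group containing only wrong responses, and put
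$$\sigma^2=\mathbb E\xi^2,\qquad\Lambda(\lambda)=\mathbb Ee^{\lambda\xi}-1 .$$
We have $\mathbb E\xi=0$. Every verdict vector can occur in such a group, so **$\sigma>0$ for every advantage rule**.

### 4.1 Tabular policies

Define the **escape cost**
$$I(w)=\int_0^\infty\Big(\log\frac{\mu\lambda}{w\,\Lambda(\lambda)}\Big)_+d\lambda,\qquad w>0.\tag{3}$$
The ratio $\Lambda(\lambda)/\lambda$ increases from $0$ to $\infty$. Thus $I$ is finite and continuous, and it decreases from $\infty$ to $0$. For example, uncorrected Dr.GRPO with $G=2$ has $\mu=J/2$ and $\Lambda(\lambda)=2\rho^+(1-\rho^+)(\cosh(\lambda/2)-1)$.

Let $w_a=\pi_{\rm ref}(a)/p_0$, and order the wrong responses so that $w_1\ge w_2\ge\cdots$. Set
$$\alpha=\max_k\{\eta\log k-I(w_k)\}.$$
Then $\alpha>0$ exactly when $\eta$ exceeds
$$\eta_c=\min_{k\ge2}\frac{I(w_k)}{\log k}.$$

**Theorem 4.1 (Phase transition).** Fix the group size, advantage rule and flip rates. Consider any sequence of tabular base policies and step sizes with $p_0\to0$, $\eta\to0$ and $\eta\log(1/p_0)$ bounded.

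1. If $\limsup\alpha<0$, then $G\mu\eta p_0\,T\to1$ in probability.
2. If $\alpha\to\alpha_*>0$, then $\eta\log\log T\to\alpha_*$ in probability.

**Corollary 4.2 (Uniform base policy).** Let $\pi_{\rm ref}$ be uniform on $K\to\infty$ responses, and put $\gamma_c=I(1)$. For $\eta=\gamma/\log K$,
$$T=\begin{cases}(1+o_P(1))\,\dfrac{K\log K}{G\mu\gamma},&\gamma<\gamma_c,\\[2mm]\exp\!\big(K^{1-\gamma_c/\gamma+o_P(1)}\big),&\gamma>\gamma_c .\end{cases}$$
For every fixed $\eta>0$, w.h.p. $T\ge\exp(K/\log^6K)$. For noiseless Dr.GRPO, the first formula holds for every $\gamma>0$.

Corrected and noiseless Dr.GRPO have the same expected update at every parameter value. Their learning times agree to first order below the threshold and are superpolynomially far apart above it.

**The mechanism.** While the correct response is climbing, a wrong response of relative weight $w$ runs away on false positives with probability about $e^{-I(w)/\eta}$. In total, about $n=e^{\alpha/\eta}$ responses do so. Their logits are nearly martingales, so most return, but one reaches height about $n$. Centered advantages conserve the sum of the sampled logits. A dominant set of responses can therefore come down only when something outside it is sampled, and that takes about $e^n$ steps.

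The threshold depends on the whole law of $\xi$. Replacing $\Lambda(\lambda)$ by its diffusion approximation $\sigma^2\lambda^2/2$ would give $\gamma_c=2\mu/\sigma^2$, which is too large already for $G=2$.

At the other extreme, the base policy concentrates on a few wrong answers.

**Theorem 4.3 (Dominant wrong answers).** Fix $d\ge1$ and $\eta\le\eta_0$. Consider tabular problems with exactly $d$ wrong responses, each with base probability bounded below, and let $p_0\to0$. Then $p_0^{\,d}\,T$ is bounded away from $0$ and $\infty$ in probability.

The exponent $d$ is the same for every $\rho^+>0$. At $\rho^+=0$ the learning time is $O_P(1/p_0)$ for every $d$.

### 4.2 Shared parameters

Consider nine responses. The eight wrong ones have equal base probability and features $(\pm1,\pm1,\pm1,0)$. The correct one has features $(0,0,0,1)$. The last coordinate identifies correctness, and the first three describe irrelevant attributes. Proposition 3.2 applies with $m=1$, so noiseless training with a small constant step reaches the target almost surely.

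**Theorem 4.4 (Noise changes the fate).** On this problem, let $p_0\le c$.

1. For a constant step $\eta\le\eta_0$, with probability at least $1-Cp_0/(\eta\sigma^2)$, we have $T=\infty$, $p_t\to0$, and $\star$ is sampled only finitely often.
2. For any steps $\eta_t\in[0,\eta_0]$ chosen from the past of the run, and every $n$,
$$\Pr(T\le n)\le Cp_0\min\{n,\sqrt n/\sigma\}.$$

A large slowdown also occurs in the simplest token-level model, which has one logit per position.

**Proposition 4.5 (Token-level policy).** Let the responses be $\{\pm1\}^H$, with $\phi(o)=o$ and a uniform base policy. If $\eta b\le1$, then
$$\Pr(T<n)\le C\,\frac{H\log^2(n+2)}{2^H\eta^2\sigma^2}.$$

For $\eta=cH^{-3}$, Proposition 3.2 gives a noiseless learning time of $O_P(H^42^H)$. With noise, w.h.p. $T\ge\exp(2^{H/2}/H^4)$, which is doubly exponential in the response length.

## 5. Noise Correction

### 5.1 Debiasing

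Section 4 applies to every fixed advantage rule. A correction can move the threshold but cannot remove it. For Dr.GRPO the effect is explicit.

**Corollary 5.1 (Effect of debiasing).** In Corollary 4.2, let $\gamma_c$ be the threshold of uncorrected Dr.GRPO. Corrected Dr.GRPO has threshold $J\gamma_c$. The product of $\mu$ and the threshold is the same for both.

The best subcritical learning time is therefore unchanged. For $J\gamma_c<\gamma<\gamma_c$, the biased algorithm learns in $O(K\log K)$ steps and the unbiased one needs $\exp(K^{\Omega(1)})$.

Small steps avoid the trap, at the following price.

**Corollary 5.2 (The price of noise).** Consider corrected Dr.GRPO with $J$ bounded below, on problems with $B\le\sqrt3$, $m\ge1$ and initial accuracy $p_0\le c$. Under the best adaptive schedule $\eta_t\le\eta_0$, the worst-case median learning time is
$$\Theta\Big(\frac1{p_0}+\frac{\rho^+}{p_0^2}\Big),$$
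uniformly in the flip rates.

The false positive rate must thus be compared with the base accuracy on the prompt. The condition $J>0$ does not capture this.

### 5.2 Repeated verification

If a response can be judged several times independently, a standard sequential test (Wald, 1945) suppresses false positives cheaply.

**Proposition 5.3.** Suppose the flip rates are known. There is a test with false positive rate at most $p_0$ and false negative rate at most $e^{-4}$. Its expected number of verifier calls is at most $4/J^2$ on a wrong response and at most $(2+\log(1/p_0))/J^2$ on the correct one.

By Proposition 3.2, Dr.GRPO run on this test's verdicts regains a constant step size and the learning time $O(1/p_0)$.

## 6. Limitations and Future Work

We treat one prompt, one correct response, independent flips and plain gradient steps. We report no experiments and make no quantitative claim about transformers trained with Adam. Theorem 4.1 leaves open the critical window $\alpha\to0$. A KL penalty or weight decay opposes the drift among wrong responses and may prevent the trap. Finding the least regularization that does so is a natural next problem.

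## 7. Conclusion

An unbiased gradient does not guarantee that a noisy run follows the clean one. Updates on groups containing only wrong responses produce a sharp threshold for tabular policies, and they can cause permanent failure when parameters are shared. Reward debiasing leaves these updates in place. Smaller steps or fewer false positives control them.

## References

- Athreya, K. B., Karlin, S. (1968). Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. *Ann. Math. Statist.*
- Baudry, D., et al. (2025). Does stochastic gradient really succeed for bandits? *NeurIPS*.
- Cai, X.-Q., et al. (2025). Reinforcement learning with verifiable yet noisy rewards under imperfect verifiers. arXiv:2510.00915.
- Chung, W., Thomas, V., Machado, M. C., Le Roux, N. (2021). Beyond variance reduction: Understanding the true impact of baselines on policy optimization. *ICML*.
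- El Mansouri, O., Izzati, F. A., Seddik, M. E. A., Lahlou, S. (2025). Noise-corrected GRPO: From noisy rewards to unbiased gradients. arXiv:2510.18924.
- Gupta, S., Joshi, A. S. (2026). Checking the checkers: A synthesis of verifier noise and robustness in RLVR. arXiv:2610.17824.
- Kimura, M. (1962). On the probability of fixation of mutant genes in a population. *Genetics*.
- Lamperti, J. (1972). Semi-stable Markov processes I. *Z. Wahrscheinlichkeitstheorie verw. Geb.*
- Lattimore, T. (2026). A diffusion analysis of policy gradient for stochastic bandits. arXiv:2603.10219.
- Li, G., Wei, Y., Chi, Y., Gu, Y., Chen, Y. (2021). Softmax policy gradient methods can take exponential time to converge. *COLT*.
- Liu, Z., et al. (2025). Understanding R1-Zero-like training: A critical perspective. arXiv:2503.20783.
- Lochab, A., Li, B., Zhang, R. (2026). Uniform-correct policy optimization: Breaking RLVR's indifference to diversity. arXiv:2605.00365.
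- Mei, J., et al. (2024). Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. *NeurIPS*.
- Natarajan, N., Dhillon, I., Ravikumar, P., Tewari, A. (2013). Learning with noisy labels. *NeurIPS*.
- Rad, A., Filom, K., Keivan, D., Mohajerin Esfahani, P., Kamalinejad, E. (2026). Rate or fate? RLV$^\varepsilon$R: Reinforcement learning with verifiable noisy rewards. arXiv:2601.04411.
- Shao, Z., et al. (2024). DeepSeekMath. arXiv:2402.03300.
- Wald, A. (1945). Sequential tests of statistical hypotheses. *Ann. Math. Statist.*

## Appendix A. Proofs

### Proof of Proposition 3.2

Let $g=\sum_iA_i\phi(o_i)$, and let $p'$ be the accuracy after one step. Then
$$\frac1{p'}=\frac1p\,\mathbb E_{o\sim\pi}\,e^{\eta\langle g,\phi(o)-\phi(\star)\rangle}.$$
The exponent has absolute value at most $2\eta bB^2$. Since $m\le2B$, this is at most $1$ for small $c$.

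The vector $g$ vanishes when all verdicts are zero, so $\Pr(g\ne0)\le G(p+\rho^+)$. Also $\nabla\log p=\phi(\star)-\mathbb E_\pi\phi$ has norm at least $m(1-p)$. Using (2) and $e^y\le1+y+y^2$ for $|y|\le 1$,
$$\mathbb E\frac1{p'}\le\frac1p-\eta G\mu(p)(1-p)m^2+4G\eta^2b^2B^4\Big(1+\frac{\rho^+}p\Big).$$

While $p\in(\delta p_0,\bar p)$, the process $1/p_t$ therefore has drift at most $-c'\eta m^2$. By optional stopping, $p_t$ leaves this interval at the bottom with probability at most $\delta$, and the mean exit time is at most $1/(c'\eta m^2p_0)$. Markov's inequality finishes the proof. ∎

### Tools for tabular policies

Absorb the base policy into the logits, so that initially $\theta_\star=0$ and $\theta_a=\log w_a$. Let $Z=\sum_oe^{\theta_o}$ and $\pi_o=e^{\theta_o}/Z$. A step changes at most $G$ logits, each by at most $\eta b$, and conserves their sum.

**The clock.** As in the classical embedding of urns (Athreya & Karlin, 1968), perform the steps in continuous time $s$, at rate $Z/(G\mu\eta)$. This leaves the sequence of iterates unchanged. A response with logit $x$ appears in a group at rate at most $e^x/(\mu\eta)$. Stop at the time $S$ when $p$ first reaches $\bar p$. For a unit-rate Poisson process $\mathcal N$,
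$$T=\mathcal N\Big(\frac1{G\mu\eta}\int_0^SZ\,ds\Big).\tag{4}$$

We write $\mathcal L$ for the generator, or drift. The *variance rate* of a process is the rate of its predictable quadratic variation. By Cauchy–Schwarz, the variance rate of a sum of functions of distinct logits is at most $G$ times the sum of their variance rates. From (2),
$$\mathcal L\theta_\star=e^{\theta_\star}\frac{\mu(p)}\mu,\qquad\mathcal L\theta_a=-e^{\theta_a}\frac{p\,\mu(p)}{(1-p)\mu}\le0,\qquad\sum_a\mathcal L\theta_a=-\mathcal L\theta_\star.\tag{5}$$

**The ideal process.** Let $X$ be the time-changed random walk (see Lamperti, 1972) with generator
$$\mathcal L_0g(x)=\frac{e^x}{\mu\eta}\,\mathbb E[g(x+\eta\xi)-g(x)].$$
A group contains $a$ with probability at most $G\pi_a$. It contains $a$ exactly once and omits $\star$ with probability $G\pi_a(1-\pi_a-p)^{G-1}$. On the latter event, the increment of $\theta_a$ has the law of $\eta\xi$. Consequently
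$$|\mathcal Lg(\theta_a)-\mathcal L_0g(\theta_a)|\le\frac{2Ge^{\theta_a}}{\mu\eta}(\pi_a+p)\sup_{|u|\le b}|g(\theta_a+\eta u)-g(\theta_a)|.\tag{6}$$

**Drift bounds.** For bounded $\eta$ and any $h$,
$$\mathcal Le^{-\theta_o}\le C,\qquad\mathcal L(e^{\theta_a}\wedge1)\le C(e^{\theta_a}\wedge1),\qquad\mathcal L(\theta_a-h)_+\le Ce^h.\tag{7}$$
The second function cannot increase when $\theta_a\ge0$. The third has nonpositive drift when $\theta_a\ge h+\eta b$, by (5). All other cases follow by multiplying the jump rate by the largest jump.

The third bound keeps the wrong logits bounded above on bounded time intervals. Since $Z\le\sum_ae^{\theta_a}/(1-\bar p)$ before $S$, the process does not explode before $S$. Optional stopping for the nonnegative processes below is justified by localization.

If $p\le1/4$ and $\pi_a\le1/2$, the event used for (6) shows that $\theta_a$ has variance rate at least $c\eta e^{\theta_a}$. Strict convexity and (5) then give
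$$\mathcal Le^{-\theta_a/2}\ge c\eta\,e^{\theta_a/2}\,\mathbf 1\{\pi_a\le1/2\}\qquad\text{whenever }p\le1/4.\tag{8}$$

**The tilt.** For $w>0$, let $\lambda_w>0$ solve $w\Lambda(\lambda_w)=\mu\lambda_w$. Define $\ell(x)>0$ by
$$e^x\Lambda(\ell(x))=\mu\lambda_w .$$
Then $\ell(\log w)=\lambda_w$ and $\ell'=-\Lambda(\ell)/\Lambda'(\ell)<0$.

The function $\sqrt\Lambda$ is smooth on $[0,\infty)$ with positive derivative. So $\ell$ is a smooth function of $e^{-x/2}$ that vanishes at zero, and $\ell,\ell',\ell''$ are $O(e^{-x/2})$ on every right half-line. Computing the area under $\ell$ by horizontal slices gives
$$\int_{\log w}^\infty\ell(x)\,dx=\int_0^{\lambda_w}\log\frac{\mu\lambda_w}{w\Lambda(\lambda)}\,d\lambda=I(w)+\lambda_w.\tag{9}$$

### Proof of Theorem 4.1

Constants may now depend on the sequence of problems and on fixed auxiliary parameters. Put $U=\sum_a(e^{\theta_a}\wedge1)\le Z$. Let $U_0$ be its initial value and $z=U_0/\log U_0$.

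In both cases $z\to\infty$:

- In case 1, $I(w_1)\ge-\alpha$ keeps $w_1$ bounded, so $U_0\ge c/p_0$.
- In case 2, let $k$ attain the maximum defining $\alpha$. Then $k\to\infty$ and $I(w_k)\le\eta\log k\le\eta\log(1/(p_0w_k))$. Restricting (3) to $[0,1]$ gives $I(w)\ge\log(1/w)-C$. Together with $\log U_0\le C/\eta$, this yields
$$w_k\ge c,\qquad U_0\ge ck,\qquad z\ge c\eta k.\tag{10}$$

**Lemma A.1 (The correct response).** There is a sequence $\delta\to0$, with $\delta\ge\eta$ and $\delta z\to\infty$, such that w.h.p.:

- (a) $|S-1|<\delta$;
- (b) $e^{\theta_\star}\le2/\delta$ on $[0,1-\delta]$;
- (c) $z\le U\le p_0^{-2}$ on $[0,S]$.

*Proof.* We first prove (c) up to time $S\wedge2$. By (7), $e^{-Cs}U$ is a supermartingale, and $U_0\le1/p_0$. This gives the upper bound.

For the lower bound, let $v=2/\log U_0$. By (7) and the maximal inequality, $e^{\theta_a}$ falls below $v(w_a\wedge1)$ with probability at most $Cv$. By Markov's inequality, w.h.p. the responses that fall carry at most half of the weight $U_0$. Then $U\ge vU_0/2=z$.

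Next, $Y=e^{-\theta_\star}$ has variance rate $O(\eta Y)$ and
$$\mathcal LY=-\mu(p)/\mu+O(\eta).\tag{11}$$
Fix a small $\delta>0$. While $Y\in[\delta/2,2]$ and $Z\ge z$, we have $p\le2/(\delta z)\to0$. Doob's inequality gives
$$\sup_{s\le1-\delta}|Y_s-(1-s)|\to0$$
in probability, and w.h.p. $S>1-\delta$.

Until $S$, the drift (11) is at most $-c$. Since $Y\ge0$, the mean remaining time given $Y_{1-\delta}\le2\delta$ is at most $2\delta/c$. As $\delta$ was arbitrary, $S\to1$ in probability. Now let $\delta$ tend to zero slowly enough. ∎

Let $\tau$ be the minimum of $S$, $1+\delta$, and the first violation of (b) or (c). Then w.h.p. $\tau=S$, and deterministically
$$\int_0^\tau p\,ds\le\frac2{\delta z}+2\delta=o(1).\tag{12}$$

**Lemma A.2 (Few responses escape).** Let $\bar\alpha\ge\limsup\alpha$ be real and let $\epsilon>0$. There is a constant $h>0$ such that eventually, for all $M\ge2h$,
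$$\sum_a\Pr\Big(\sup_{s\le\tau}\theta_a\ge h\Big)\le e^{(\bar\alpha+3\epsilon)/\eta},\qquad\sum_a\Pr\Big(\sup_{s\le\tau}\theta_a\ge M\Big)\le\frac{e^{(\bar\alpha+4\epsilon)/\eta}}M.$$

*Proof.* Fix $w$, and set
$$\Phi(x)=\int_{\log w}^x(\ell(u)\wedge\lambda_w)\,du,\qquad V=e^{\Phi/\eta}.$$
Since $\Phi$ is concave,
$$\mathcal L_0V\le\frac{e^x\Lambda(\Phi'(x))}{\mu\eta}V\le\frac{\lambda_w}\eta V.$$
By (9), choose $h>0$ with $\Phi(h)\ge I(w)+\lambda_w-\epsilon/2$. While $\theta_a<h$ and $s<\tau$, (6) gives
$$\mathcal LV(\theta_a)\le\eta^{-1}\big(\lambda_w+C(e^h/z+p)\big)V(\theta_a).$$
Optional stopping and (12) show that eventually, for every $a$ with $w_a\le w$,
$$\Pr\Big(\sup_{s\le\tau}\theta_a\ge h\Big)\le\Big(\frac{w_a}w\Big)^{\lambda_w/\eta}e^{(\lambda_w+o(1)-\Phi(h))/\eta}\le\frac{w_a}w\,e^{-(I(w)-\epsilon)/\eta}.\tag{13}$$

Choose a fixed grid $v_0<\dots<v_r$ with
$$I(v_0)\ge|\bar\alpha|+\sup\eta\log(1/p_0),\qquad I(v_{j-1})-I(v_j)\le\epsilon,\qquad I(v_r)\le\epsilon .$$
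Take $h$ large enough for all grid points. By the definition of $\alpha$, at most $e^{(\alpha+I(v))/\eta}$ responses have $w_a>v$. We split the first sum into three parts.

- Responses with $w_a\le v_0$ contribute at most $v_0^{-1}e^{(\bar\alpha+\epsilon)/\eta}$, by (13) and $\sum_aw_a\le1/p_0$.
- Each bin $(v_{j-1},v_j]$ contributes at most $e^{(\alpha+2\epsilon)/\eta}$, by (13).
- At most $e^{(\alpha+\epsilon)/\eta}$ responses lie above $v_r$.

This proves the first bound.

At the first time that $\theta_a\ge h$, possibly $s=0$, we have $\theta_a-h\le C/\eta$. By (7), the conditional probability of then reaching $M$ by time $\tau$ is at most $C/(\eta M)$. The second bound follows. ∎

**Case 1.** Choose $\bar\alpha$ and $\epsilon$ with $\bar\alpha+3\epsilon<0$. By Lemma A.2, w.h.p. all wrong logits stay below $h$ until $S$.

While they do, $W=\sum_ae^{\theta_a}$ has drift $O((p+\eta)W)$ and variance rate $O(\eta W)$. It starts at $1/p_0-1$. Stop when $p_0W$ leaves $[1/2,2]$, and apply (12) and Doob's inequality. This gives $\sup_{s\le S}|p_0W-1|\to0$ in probability.

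Since $Z=W/(1-p)$ and $S\to1$, (12) now gives $p_0\int_0^SZ\,ds\to1$. Equation (4) proves the claim.

**Case 2, upper bound.** Take $M=e^{(\alpha_*+5\epsilon)/\eta}$. By Lemma A.2, w.h.p. all wrong logits stay below $M$. Then $Z\le e^Mp_0^{-2}/(1-\bar p)$ before $S$. By (4), w.h.p. $\log T\le M+C/\eta$. Since $\epsilon$ is arbitrary, this is the required bound.

For the lower bound, put $L=\frac32\log(1/\eta)$. A logit *escapes* when it first enters $[L+1,\infty)$.

**Lemma A.3 (Escape probability).** For all $w,\epsilon>0$ there is $s_0<1$ with the following property. For small $\eta$, the ideal process started at any $x\ge\log w$ escapes by time $s_0$ with probability at least $e^{-(I(w)+\epsilon)/\eta}$.

*Proof.* First start $X$ at $\log w$, with law $P$. Define a law $Q$ by multiplying the rate of each jump $x\to x+\eta u$ by $e^{\ell(x)u}$. Let $\kappa$ be the exit time from $(\log w-1,L+1)$, capped at $2$.

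Before $\kappa$, under $Q$, the process $\ell(X)$ has variance rate $O(\eta)$ and drift
$$\frac{\ell'(X)\,e^X\Lambda'(\ell(X))}\mu+O(\eta e^{X/2})=-\lambda_w+O(\eta^{1/4}).$$
Hence $\sup_{s\le\kappa}|\ell(X_s)-\lambda_w(1-s)|\to0$ in $Q$-probability. We have $\ell>0$, $\ell(\log w-1)>\lambda_w$ and $\ell(L)\to0$. So under $Q$, w.h.p. the exit is at the top, and $\kappa\to1$.

The likelihood ratio up to $\kappa$ satisfies
$$\eta\log\frac{dQ}{dP}=\sum_{s\le\kappa}\ell(X_{s-})\,\Delta X_s-\lambda_w\kappa .$$
The sum differs from $\int_{\log w}^{X_\kappa}\ell$ by $O(\eta^2e^{-X_{s-}/2})$ per jump. The total error has $Q$-mean $O(\eta e^{L/2})=o(1)$. By (9), $\eta\log(dQ/dP)\to I(w)$ in $Q$-probability. Thus, for every fixed $s>1$, the $P$-probability of escape by time $s$ is at least $e^{-(I(w)+o(1))/\eta}$.

Apply this with some $w'<w$ satisfying $I(w')<I(w)+\epsilon$, and with $s=\sqrt{w/w'}$. If $X$ starts at $\log w'$, then $t\mapsto y+X_{e^yt}$ is the ideal process started at $y+\log w'$. For every $y\ge\log(w/w')$, this gives the claim with $s_0=\sqrt{w'/w}$. ∎

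**Case 2, lower bound.** Fix $0<\epsilon<\alpha_*/20$, and let $k$ attain the maximum defining $\alpha$. It suffices to treat subsequences along which $w_k$ converges in $(0,\infty]$, by (10). Choose a constant $w$ such that eventually $w\le w_k$ and $I(w)\le I(w_k)+\epsilon$. Take $s_0$ from Lemma A.3, and put $s_1=(1+s_0)/2$.

*Step 1: many responses escape.* Let $f(s,x)$ be the probability that the ideal process started at $x$ escapes within time $s_0-s$. For $x<L+1$ it solves $\partial_sf+\mathcal L_0f=0$. For $a\le k$, let $F_a$ be the process $f(s,\theta_a(s))$, stopped when $a$ escapes or at $\tau$. By Lemma A.3,
$$N:=\sum_{a\le k}F_a(0)\ge e^{(\alpha_*-3\epsilon)/\eta}.$$
By (6) and (10), the absolute drifts of the $F_a$ sum to at most
$$Ck\,\frac{e^L}\eta\cdot\frac{e^L+1/\delta}z\le C\eta^{-5}=o(N).$$

Since $0\le F_a\le1$, applying the generator to $F_a^2$ bounds the expected quadratic variation of $F_a$ by $F_a(0)+3\,\mathbb E\int|\text{drift of }F_a|\,ds$. The martingale part of $\sum_aF_a$ therefore has variance $O(N)$.

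So w.h.p. $\sum_aF_a(s_0)\ge N/2$. On $\{\tau>s_0\}$, this sum counts escapes. Hence w.h.p. at least
$$n=\lceil e^{(\alpha_*-4\epsilon)/\eta}\rceil$$
responses escape by time $s_0$.

*Step 2: one logit becomes very large.* Let $M=e^{(\alpha_*-5\epsilon)/\eta}$, and let $\zeta$ be the first time a wrong logit is at least $M$. Work up to $\tau'=\tau\wedge\zeta\wedge s_1$.

Mark the first $n$ responses to escape, breaking ties by index. A marked response is *active* from its escape until $x_a=\theta_a-L$ first becomes nonpositive. After that we freeze $x_a$. Each $x_a$ enters with a value in $[1,C/\eta]$.

The sum of the marked $x_a$ consists of their entry values, a drift term and a martingale. By (5) and Lemma A.1(b), the drift term is at least $-C/\eta$.

For an active response, the drift of $4Mx_a-x_a^2$ is at most minus the variance rate of $x_a$, again by (5). This function is at most $CM/\eta$ at entry and at least $-CM$ throughout. The martingale therefore has variance at most $CnM/\eta=o(n^2)$. By Doob's inequality and Step 1, w.h.p.
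$$\sum_{a\text{ active}}x_a\ge n/2\qquad\text{for }s_0\le s\le\tau'.\tag{14}$$

On the other hand, $e^{-x_a/2}$ is bounded by a constant. By (8), its drift while $a$ is active is at least $c\eta e^Lx_a\mathbf 1\{\pi_a\le1/2\}$. Hence
$$\mathbb E\int_0^{\tau'}\sum_{a\text{ active}}x_a\mathbf 1\{\pi_a\le1/2\}\,ds\le\frac{Cn}{\eta e^L}=o\big((s_1-s_0)n\big).\tag{15}$$

At most one response has $\pi_a>1/2$, and before $\zeta$ it contributes at most $M\le n/4$ to (14). If $\tau'=s_1$ and (14) holds, the integral in (15) is therefore at least $(s_1-s_0)n/4$. By Markov's inequality this has probability $o(1)$. Thus w.h.p. $\zeta<s_1<\tau$.

*Step 3: the run is trapped.* By Lemma A.2, the expected number of wrong logits that reach $M/2$ by time $\tau$ is at most $2e^{9\epsilon/\eta}$. On the event just obtained, $\theta_\star(\zeta)\le\log(2/\delta)<M/2$. So w.h.p., at time $\zeta$, some interval $(y,y+\Gamma)\subset[M/2,M]$ of length
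$$\Gamma=e^{(\alpha_*-15\epsilon)/\eta}$$
contains no logit.

Let $\mathcal C$ be the set of responses above this interval. It is nonempty and excludes $\star$. As long as the groups lie inside $\mathcal C$, the other logits do not move and the sum of the logits in $\mathcal C$ is conserved. Their maximum therefore stays at least $y+\Gamma$.

During this period, the probability outside $\mathcal C$, including $p$, is at most
$$(U(\zeta)+1)e^{-\Gamma}\le2p_0^{-2}e^{-\Gamma}.$$
By a union bound, w.h.p. the next $\lceil e^{\Gamma/2}\rceil$ groups all lie inside $\mathcal C$. Hence w.h.p. $\log T\ge\Gamma/2$. Since $\epsilon$ is arbitrary, the proof is complete. ∎

### Proof of Corollary 4.2

All $w_a$ equal $1$, so $\alpha\to\gamma-I(1)$, and Theorem 4.1 gives both formulas.

In noiseless Dr.GRPO, wrong logits never increase. This fact replaces Lemma A.2 in case 1. Neither Lemma A.1 nor the rest of that argument uses $\sigma>0$.

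For fixed $\eta$, we repeat Steps 1–3 with different parameters. Put $\omega=\log K$. For fixed $s_0$ and $L$, the ideal process started at $0$ has a positive escape probability. We can therefore let $s_0\to0$ so slowly that, with $e^L=s_0^{-2}\le\omega$, this probability is at least $4/\omega$.

Set $s_1=2s_0$. Let $\tau$ be the first time $\star$ is sampled, capped at $1$. Then w.h.p. $\tau>s_1$. Conservation and Jensen's inequality give $Z\ge K$, so $p\le1/K$ before $\tau$.

- In Step 1 the total drift is $O(\omega^2)$, so w.h.p. at least $n=\lceil K/\omega\rceil$ responses escape.
- Step 2 applies with $M=K/\omega^2$, because $nM=o(n^2)$ and $e^{-L}=o(s_0)$.
- In Step 3, (7) with $h=0$ bounds the expected number of logits reaching $M/2$ by $CK/M=C\omega^2$. We may therefore take $\Gamma=K/\omega^5$ and use $U\le K$.

This gives $\log T\ge K/(2\log^5K)$ w.h.p. ∎

### Proof of Theorem 4.3

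By conservation, $\prod_oe^{\theta_o}=\Theta(p_0^{-d})$ at all times. Let $\omega\to\infty$ arbitrarily slowly.

For $\eta\le\eta_0$, the drift (11) is at most $-c$ before $S$, so $\mathbb ES\le C$. By (7), w.h.p. $S\le\omega$ and all $e^{\theta_o}$ stay above $1/\omega$ until $S$. Conservation then gives
$$\int_0^SZ\,ds\le C\omega^{d+1}p_0^{-d}.$$

For the lower bound, let $\tau$ be the first time $\star$ is sampled. W.h.p. $\tau>1/\omega$. Before $\tau$ we have $\theta_\star=0$, and Jensen's inequality gives $p=O(p_0)$. By (8), Jensen's inequality and (7), each $a$ satisfies
$$\mathbb E\int_0^{\tau\wedge1}e^{\theta_a/2}\mathbf 1\{\pi_a\le1/2\}\,ds\le C .$$
So w.h.p., for at least half of the times in $[0,1/\omega]$, at least $d-1$ wrong responses have $e^{\theta_a}\le\omega^4$. At those times conservation forces $Z\ge c\,\omega^{-4d}p_0^{-d}$. Hence
$$\int_0^SZ\,ds\ge c\,\omega^{-4d-1}p_0^{-d}.$$
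Apply (4), and use that $\omega$ was arbitrary. ∎

### Proof of Theorem 4.4

Write $\theta=(x_1,x_2,x_3,y)$, $R_j=\cosh x_j$ and $\Pi=R_1R_2R_3$. The odds of the correct response are
$$\frac p{1-p}=\frac{p_0}{1-p_0}\cdot\frac{e^y}\Pi .$$
Let $\kappa=\min\{t:y_t\ge1\}$. Before $\kappa$ we have $p_t\le6p_0/\Pi_t$. For small $p_0$ this implies $T\ge\kappa$, and before $\kappa$ a group omits $\star$ with probability at least $1/2$.

We use the Lyapunov function
$$V=\sum_{j<j'}(R_j+R_{j'})^{-1/2}.$$

*Groups without $\star$.* Conditional on such a group, the sampled signs are mutually independent and independent of the advantages. The signs in coordinate $j$ have variance $R_j^{-2}$. Since $\sum_iA_i=0$, the increments $\Delta x_j$ are centered and uncorrelated, with
$$\mathbb E(\Delta x_j)^2=G\sigma^2\eta_t^2R_j^{-2},\qquad|\Delta x_j|\le\eta_tb.\tag{16}$$

Take $g=\Sigma^{-1/2}$ with $\Sigma=R_1+R_2$. Using $4/\Sigma\le R_1^{-1}+R_2^{-1}$,
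$$\sum_{j=1}^2\frac{\partial_j^2g}{R_j^2}\le-\frac{R_1^{-1}+R_2^{-1}}{2\Sigma^{3/2}}+\frac3{2\Sigma^{5/2}}\le-\frac1{8\Sigma^{1/2}R_1R_2}.$$
Every third derivative of $g$ involving $x_j$ is $O(R_j\Sigma^{-3/2})$, uniformly along a step. Every cubic monomial in two variables contains a square. By (16), the expected Taylor remainder is therefore at most $C\sigma^2\eta_t^3/(\Sigma^{1/2}R_1R_2)$. For small $\eta_0$,
$$\mathbb E\,\Delta g\le-\frac{c\sigma^2\eta_t^2}{\Sigma^{1/2}R_1R_2}.$$
The same holds for the other two pairs. If $R_3$ is the largest of the three, then $\Sigma^{1/2}\le2R_3$. By symmetry, $\mathbb E\,\Delta V\le-c\sigma^2\eta_t^2/\Pi$ on these groups.

*All groups.* A group contains $\star$ with probability at most $Gp_t$. It then changes the Lipschitz function $V$ by $O(\eta_t)$. So for $t<\kappa$, conditionally on the past,
$$\mathbb E_t\Delta V\le-\frac{c\sigma^2}{p_0}\eta_t^2p_t+C\eta_tp_t .$$
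Moreover $\mathbb E_t\Delta y=G\eta_tp_t\mu(p_t)\ge c\eta_tp_t$, and $y_{t\wedge\kappa}\le2$. Hence $\mathbb E\sum_{t<\kappa}\eta_tp_t\le C$. Since $0\le V\le3$, summing the drift of $V$ gives
$$\mathbb E\sum_{t<\kappa}\eta_t^2p_t\le\frac{Cp_0}{\sigma^2}.\tag{17}$$
Finally, $y$ must travel distance at least one by time $\kappa$, so
$$\Pr(\kappa\le n)\le\mathbb E\sum_{t<n\wedge\kappa}|\Delta y_t|\le C\,\mathbb E\sum_{t<n\wedge\kappa}\eta_tp_t.\tag{18}$$

For a constant step, (17) and (18) give $\Pr(\kappa<\infty)\le Cp_0/(\eta\sigma^2)$. On $\{\kappa=\infty\}$ we have $T=\infty$, and (17) gives $\sum_tp_t<\infty$ almost surely. Part 1 follows from the conditional Borel–Cantelli lemma.

For part 2, use $p_t\le6p_0$. The right side of (18) is at most $Cp_0n$. By Cauchy–Schwarz and (17), it is also at most $C\sqrt{np_0}\sqrt{p_0/\sigma^2}$. ∎

### Proof of Proposition 4.5

Consider the null process in which the verifier treats every response as wrong. It can be coupled to agree with the true process until $\star$ is first drawn. Its law is invariant under sign flips of the coordinates. The probability that $\star$ appears in the first $n$ groups is therefore $2^{-H}\mathbb ED$, where $D$ is the number of distinct responses in those groups under the null process.

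List the sampled responses in order. Then $D-1$ is at most the number of consecutive pairs that differ. Each parameter moves by at most one per step. So a pair beginning in step $t$ differs in coordinate $j$ with conditional probability at most $C/\cosh^2\theta_{t,j}$.

Each $\theta_{t,j}$ is a martingale whose increments satisfy (16). Thus
$$\mathbb ED\le1+C\sum_j\mathbb E\sum_{t<n}\frac1{\cosh^2\theta_{t,j}}\le1+\frac C{\eta^2\sigma^2}\sum_j\mathbb E\,\theta_{n,j}^2 .$$
By (16), $\cosh(2\theta_{t,j})$ has drift at most $C$. Hence $\Pr(|\theta_{n,j}|\ge u)\le C(n+1)e^{-2u}$, and $\mathbb E\,\theta_{n,j}^2\le C\log^2(n+2)$.

If $T<n$, the next group contains $\star$ with probability at least $\bar p$. So $\Pr(T<n)\le2^{-H}\mathbb ED/\bar p$, which gives the claim. ∎

### Proof of Corollary 5.1

The correction divides all advantages by $J$. It replaces $\mu$ by $\mu/J$ and $\Lambda(\lambda)$ by $\Lambda(\lambda/J)$. A change of variables in (3) then replaces $I$ by $JI$. ∎

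### Proof of Corollary 5.2

The constants in Proposition 3.2 and Theorem 4.4 depend only on $G$, $\bar p$, an upper bound on $b$, and a lower bound on $\min_{[0,\bar p]}\mu$. For corrected Dr.GRPO these are uniform when $J$ is bounded below. Moreover
$$\sigma^2=\Big(1-\frac1G\Big)\frac{\rho^+(1-\rho^+)}{J^2}=\Theta(\rho^+).$$
Proposition 3.2 with $\delta=1/8$ gives the upper bound. Part 2 of Theorem 4.4 gives the lower bound. Its estimate $Cp_0n$ uses only (18), so it also holds when $\rho^+=0$. ∎

### Proof of Proposition 5.3

Query the verifier repeatedly, and let $W_n=\sum_{i\le n}(\tilde r_i-\rho^+-J/2)$. Accept when $W_n\ge\log(1/p_0)/(4J)$, and reject when $W_n\le-1/J$.

The increments have mean $-J/2$ for a wrong response and $J/2$ for the correct one. By Hoeffding's lemma, $e^{4JW_n}$ is a supermartingale in the first case and $e^{-4JW_n}$ is one in the second. The maximal inequality gives both error bounds. The overshoot is at most one, so Wald's identity gives the stated bounds on the expected number of calls. ∎
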